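# Nearest-Neighbor Sample Compression: Instance Optimality in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression-based 1-NN rules are Bayes-consistent in all separable metric spaces. This leaves open whether, on a given distribution, some other method learns much faster. We prove that no method tolerant of constant-factor errors in the distances does so.

We give an efficient nearest-neighbor compression algorithm that, on every distribution and at every sample size, competes with all learners that tolerate a factor $3+\xi$ in the distances from the query to the training points. It also competes with all similarly tolerant compression schemes, whatever their decoder and side information. The competitors may know the distribution. The overhead is nearly linear in the number of points they use, and involves no dimension, smoothness or margin. Against competitors that only compare distances, the factor is exactly $3$ and the output is an ordinary 1-NN classifier.

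The constant $3$ is sharp: below it, the overhead of any algorithm can be exponential. For each metric space we identify a packing number that governs the overhead at smaller tolerances. In Hilbert spaces it is polynomial at every tolerance above $1$.

## 1 Introduction

A learner in a metric space sees a new instance through its distances to points it has kept. The $k$-NN rule is the classical way to use these distances, and in infinite dimensions it can be inconsistent [4, 21]. Kontorovich, Sabato and Weiss [17] found that the compression-based 1-NN algorithm KSU [16] succeeds on a construction of Preiss [22] that defeats $k$-NN. They asked whether the reverse can happen. Hanneke et al. [14] then showed that a variant, OptiNet, is universally consistent in every metric space where any learner is.

These results are asymptotic. Their finite-sample counterpart would say: *if some method learns this distribution from $m$ examples, then nearest-neighbor compression learns it from not many more.* We prove this statement, under a condition on the competing method that cannot be dropped. The competitor must keep its accuracy when the query's distances are known only up to a constant factor. It may otherwise be designed for the distribution at hand and have unlimited computing power.

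One change to the known algorithms is needed. The classifier must use the approximate distance to the nearest prototype, as well as that prototype's identity. We call the resulting algorithm RingNN.

**Main results.** Below, $T$ counts the distance scales in the sample and is at most logarithmic in its spread. Against competitors that only compare distances, $T=1$ and $\xi=0$.

- Theorem 2 shows that the excess error of RingNN with $n$ examples is at most $1+\varepsilon$ times that of the best $(3+\xi)$-tolerant learner with $m$ examples, plus $\tilde O(\sqrt{mT/(\varepsilon n)})$. It rests on a lower bound for all such learners that holds distribution by distribution (Proposition 8).
- Theorem 3 treats a competitor that selects the best $m$ sample points and attaches an arbitrary decoder to them. RingNN matches its error within a factor $1+\varepsilon$, plus $\tilde O(mT/(\varepsilon^2n))$, in polynomial time. For two labels and a worst-case notion of tolerance, Theorem 4 improves $\varepsilon^2$ to $\varepsilon$ at the cost of a factor $n^{o(1)}$.
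- Theorem 5 bounds the price of instance optimality from both sides, for each metric space and each tolerance. Over all spaces, the price jumps from nearly linear in $m$ to exponential at tolerance $3$.

**Related work.** Majority voting in the Voronoi cells of random prototypes is the Proto-NN rule of Györfi and Weiss [13]. The first step of RingNN is this rule with finer cells. Rates for prototype rules are known under smoothness and margin conditions [13, 15], and they are optimal in the minimax sense over a class. Chaudhuri and Dasgupta [5] give upper and lower bounds for individual distributions, but these concern $k$-NN alone. We know of no earlier finite-sample comparison of one rule with all tolerant learners on each distribution.

Competing with an oracle that knows the distribution but has restricted access to the data follows work on discrete distribution estimation [20, 24]. A different notion of instance-optimal learning is studied in [8].

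Approximate search was proposed as a regularizer in [10]. Minimizing the empirical error over all prototype sets of a given size is discussed in [7, Chapter 19], and nearest-neighbor condensing is hard even to approximate [11]. Flores-Velazco and Mount [9] use hitting sets to condense a sample so that approximate search makes no training errors. Bien and Tibshirani [2] select prototypes by a covering program at a fixed radius. Our hitting sets are reweighted in the manner of [3, 6].

The factor $3$ comes from routing a distance through a nearby landmark, as in the distance oracles of Thorup and Zwick [23]. Ashlagi et al. [1] found the same constant as the threshold for learning a single metric ball with a margin. Proposition 6(i) uses their space.

**Paper outline.** Section 2 defines the benchmarks, and Section 3 presents RingNN. Section 4 states the results and some open problems. Section 5 proves optimality at tolerance $3$, and Section 6 proves the lower bounds. The remaining proofs are in the appendices.

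## 2 Setting and Notation

Let $(\mathcal X,\rho)$ be a separable metric space and $\mathcal Y$ a countable label set. A pair $(X,Y)$ has law $\bar\mu$, with marginal $\mu$ and conditional probabilities $\eta_y(x)=\mathbb P(Y=y\mid X=x)$. We write $\operatorname{err}(h)=\mathbb P(h(X)\ne Y)$, and $R^*$ for the Bayes error. The i.i.d. sample is $S_n=(X_i,Y_i)_{i\in[n]}$, with $n\ge2$. Its points are $\mathbf X_n$, and $\widehat{\operatorname{err}}$ is the empirical error on it. The letter $C$ denotes absolute constants.

For a tuple of points $P=(p_1,\dots,p_m)$, let $\rho(x,P)=\min_j\rho(x,p_j)$. For a function $\sigma$ on $\mathcal X^2$, let $\sigma_P(x)=(\sigma(x,p_j))_{j\in[m]}$.

**Benchmarks.** A *$c$-distortion* is a measurable function $\sigma$ on $\mathcal X^2$ with $\rho\le\sigma\le c\rho$. It need not be symmetric or satisfy the triangle inequality. Define

$$R^{\rm learn}_c(m)=\sup_\sigma\ \inf_A\ \mathbb P\big(A(S_m,\sigma_{\mathbf X_m}(X))\ne Y\big),\qquad R^{\rm store}_c(P)=\sup_\sigma\ \inf_g\ \mathbb P\big(g(\sigma_P(X))\ne Y\big).$$

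The suprema are over $c$-distortions. The infima are over all measurable maps $A$ and all measurable *decoders* $g:[0,\infty)^m\to\mathcal Y$.

The infima come last, so the competitor knows both $\bar\mu$ and $\sigma$. The learner $A$ also sees its training examples in full, and its distortion is fixed before they are drawn. Consequently, any method that reads a query through its distances to $m$ training points has worst-case error at least $R^{\rm learn}_c(m)$ over $c$-distortions. This includes $k$-NN, kernel rules, SVMs with radial kernels, and trees or networks built on distances. Likewise, $R^{\rm store}_c(P)$ bounds every compression scheme that retains the points $P$, however it was trained.

**Two versions.** Fix $\xi\in[0,1]$.

- If $\xi>0$, competitors are unrestricted. Let $\langle r\rangle$ be $r$ rounded up to an integer power of $1+\xi$, with $\langle0\rangle=0$. Put $\operatorname{ring}(x,q)=\langle\rho(x,q)\rangle$.
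- If $\xi=0$, competitors are *ordinal*: $A$ and $g$ use the distance vector only through the ordering of its coordinates. Put $\langle r\rangle=r$ and $\operatorname{ring}(x,q)=0$.

Let $T$ be the number of distinct values of $\operatorname{ring}(X_i,X_j)$ for $i,j\in[n]$. For $\xi=0$ we have $T=1$. For $\xi>0$ we have $T\le3+\log_{1+\xi}\Delta$, where $\Delta$ is the ratio of the largest to the smallest nonzero distance in the sample.

The *cells* of a tuple $Z=(z_1,\dots,z_k)$ are the sets

$$V_{j,r}(Z)=\{x:\ z_j\text{ is the point of }Z\text{ nearest to }x,\ \operatorname{ring}(x,z_j)=r\}.$$

Distance ties always go to the smaller index. Let $R(Z)$ be the least error of a classifier that is constant on each cell.

## 3 Majority-based compression with rings

A *ring rule* of size $N$ is a list of $N$ labeled rings $\{x:\operatorname{ring}(x,X_j)=r\}$, ordered by the index $j$ of the center. Among the rings that contain a query, the one with the nearest center supplies the label. If there is none, a fixed default label is used. For $\xi=0$ this is an ordinary 1-NN rule.

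Each ring we store is specified by three examples: its center, a point in it, and an example carrying its label. A rule of size $N$ is therefore a sample compression of size $3N$.

For nonempty $I\subseteq[n]$, let $X_I=(X_j)_{j\in I}$. The rule $h_I$ stores a ring for each cell of $X_I$ that contains a sample point, labeled by the majority vote in that cell. Its size is at most $|I|T$. On the sample it agrees with the cellwise majority vote. Let $e_I$ be its number of training errors.

We also attach weights to the examples. Suppose a cell has $a$ examples with the chosen majority label and $b$ others. Each of the former gets weight $w_i=\min(1,b/a)$, and each of the latter gets $w_i=1$. Writing $w(U)=\sum_{i\in U}w_i$, we have $w([n])\le2e_I$. Let

$$U_I(j)=\{i:\rho(X_i,X_j)<\rho(X_i,X_I)\},\qquad G_I(j)=\frac{w(U_I(j))}{2e_I}\in[0,1],$$

with $G_I=0$ if $e_I=0$. Finally, let $\prec_i$ order $[n]$ by distance from $X_i$.

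> **Algorithm 1 (RingNN).** Input: $S_n$ and $\xi$.
>
> 1. For each $k\in[n]$, make $h_{[k]}$ a candidate.
> 2. For each $\ell\in\{1,2,4,\dots\}$ with $\ell\le n$, set $u_1=\dots=u_n=1$ and repeat $\lceil\ell\ln n\rceil$ times:
>    - For each $i$, let $B_i$ be the shortest initial segment of $\prec_i$ with $u(B_i)\ge u([n])/\ell$.
>    - Greedily find a set $I$ that meets every $B_i$, and make $h_I$ a candidate.
>    - Multiply each $u_j$ by $1+G_I(j)$.
> 3. If $|\mathcal Y|=2$, add the candidates of Appendix B.
> 4. Return the candidate $h_n$ minimizing $Q(\widehat{\operatorname{err}}(h),3\operatorname{size}(h))$. Call the minimum $Q_n^*$.

Step 3 is needed only for Theorem 4 and takes expected polynomial time. The other steps are deterministic and polynomial. As in KSU, the final choice minimizes a compression bound:

$$Q(\alpha,k)=\alpha+\sqrt{\frac{2\alpha\Lambda_k}{n}}+\frac{3\Lambda_k}{n},\qquad\Lambda_k=(k+2)\ln(2n).$$

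This function is increasing and jointly concave. For $\varepsilon\in(0,1]$,

$$Q(\alpha,k)\le(1+\varepsilon)\alpha+\frac{4\Lambda_k}{\varepsilon n}.\tag{1}$$

We use a two-sided form of the standard compression bound [12, 18], proved in Appendix A.

**Lemma 1.** *Fix a measurable assignment of a set $E\subseteq\mathcal X\times\mathcal Y$ to each finite tuple of labeled points. With probability at least $1-n^{-2}$, the following holds for every $k\ge0$ and every $k$-tuple of examples from $S_n$. If $p=\bar\mu(E)$ and $\hat p$ is the fraction of $S_n$ in $E$, then $p\le Q(\hat p,k)$ and $\hat p\le Q(p,k)$.*

In particular, $\operatorname{err}(h_n)\le Q_n^*$ with probability at least $1-n^{-2}$. Our proofs bound this fully empirical quantity.

## 4 Main results

We first compare RingNN with all tolerant learners.

**Theorem 2.** *For every separable metric space, every distribution, all $n,m$ and all $\varepsilon\in(0,1]$,*

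$$\mathbb E\operatorname{err}(h_n)-R^*\le(1+\varepsilon)\big(R^{\rm learn}_{3+\xi}(m)-R^*\big)+C\sqrt{\frac{m\,\mathbb E[T]\ln n}{\varepsilon n}}.$$

The algorithm is told neither $m$ nor $\varepsilon$.

The bound is strongest in infinite dimensions, where learning curves are often logarithmic. Suppose $R^{\rm learn}_{3+\xi}(m)-R^*\sim a(\ln m)^{-b}$ and $\mathbb E T$ is polylogarithmic in $n$. Taking $m=\lfloor n/\ln^An\rfloor$ with $A$ large gives

$$\limsup_{n\to\infty}\frac{\mathbb E\operatorname{err}(h_n)-R^*}{R^{\rm learn}_{3+\xi}(n)-R^*}\le1.$$

RingNN then matches the best tolerant learner at the same sample size, including the leading constant.

The next example shows that the rings are necessary.

**Example 1 (one level of Preiss's construction).** Take a hub of mass $1/2$ with label $0$, and $N$ leaves of mass $1/(2N)$ each with label $1$. Leaves are at distance $1$ from the hub and $2$ from each other.

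Predict $0$ exactly when a training point with label $0$ is at distance zero. This shows that $R_c^{\rm learn}(m)\le2^{-m}$ for unrestricted learners and every $c$. Since $T\le3$, RingNN with $\xi>0$ learns at a rate independent of $N$.

On the other hand, the hub and the unsampled leaves all order the sample in the same way. Every ordinal rule therefore has error at least $(1-n/N)/2$, even with exact distances. This covers $k$-NN, KSU, OptiNet and Proto-NN, with ties broken independently of the query.

Next, the competitor may choose which points to keep.

**Theorem 3.** *With probability at least $1-2n^{-2}$, simultaneously for all $m$, all tuples $P$ of $m$ sample points and all $\varepsilon\in(0,1]$,*

$$\operatorname{err}(h_n)\le Q_n^*\le(1+\varepsilon)\,R^{\rm store}_{3+\xi}(P)+\frac{CmT\ln^2n}{\varepsilon^2n}.$$

*For any fixed $P\in\mathcal X^m$, the same holds with $5+2\xi$ in place of $3+\xi$.*

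The complexity of the decoder does not appear in the bound. For $\xi=0$, the theorem also implies that RingNN is strongly Bayes-consistent in every separable metric space (Appendix A).

Optimizing $\varepsilon$ in Theorem 3 leaves an additive term $\tilde O((mT/n)^{1/3})$. For two labels we obtain a square root, against a benchmark in which the distortion may depend on the query's label.

**Theorem 4.** *Let $|\mathcal Y|=2$. Let $P$ be any tuple of $m$ sample points and $g$ any decoder. Let $\alpha$ be the fraction of indices $i$ such that $g(d)\ne Y_i$ for some vector $d$ with $\rho_P(X_i)\le d\le(3+\xi)\rho_P(X_i)$. Then for all $\varepsilon\in(0,1]$,*

$$Q_n^*\le(1+\varepsilon)\alpha+\frac{e^{C\sqrt{\ln n}}\,mT}{\varepsilon n}.$$

We now turn to other tolerances, with unrestricted competitors. Say that $p$ *$c$-separates* $x$ and $x'$ if one of $\rho(x,p)$ and $\rho(x',p)$ exceeds $c$ times the other. For $Z\subseteq\mathcal X$, let $M_c(m,Z)$ be the supremum of $|F|$ over finite $F\subseteq Z$ and $P\in Z^m$ such that every two points of $F$ are $c$-separated by some point of $P$.

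**Theorem 5.** *Fix a separable metric space and $c\ge1$.*

*(a) For every learner, even one with full access to the space, and all $n,m$, there are a distribution on $\mathcal X\times\{0,1\}$ and a tuple $P\in\mathcal X^m$ such that*

$$\mathbb E\operatorname{err}-R^*\ge\frac1{64}\min\Big(1,\sqrt{M_c(m,\mathcal X)/n}\Big),$$

*while $R_c^{\rm store}(P)=R^*$ and $R_c^{\rm learn}(m')\le R^*+me^{-m'/(2m)}$ for all $m'$.*

*(b) Let $\varepsilon\in(0,1]$ and $k=\lceil2m\ln n/\varepsilon\rceil\le n/2$. There is a polynomial-time net-based majority-vote rule that satisfies, on every distribution,*

$$\mathbb E\operatorname{err}\le R^{\rm learn}_{c^2}(m)+\varepsilon+C\sqrt{\frac{(k+\mathbb E M_c(k,\mathbf X_n))\ln n}{n}}.$$

Thus $M_c$ governs the price of instance optimality, up to the change from $c$ to $c^2$ and from $m$ to $k$.

**Proposition 6.**

*(i) There is a countable space with nonzero distances in $\{1,2,3\}$ such that $M_c(m,\mathcal X)\ge2^m$ for all $m$ and all $c<3$.*

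*(ii) For all $m,t$, there is a space of spread $5^t$ with $M_4(m,\mathcal X)\ge mt$.*

*(iii) In a Hilbert space, for $\xi\in(0,1]$ and $m\ge2$, we have $M_{1+\xi}(m,\mathbf X_n)\le T\,m^{C\xi^{-2}\ln(2/\xi)}$.*

By (i), below tolerance $3$ a competitor with $O(m\log m)$ examples can beat any given learner with $2^m$ examples. So the constant $3$ in Theorems 2 and 3 cannot be lowered. By (ii), an additive term of order $\sqrt{mT/n}$ is unavoidable for fixed $\xi$, up to logarithmic factors. By (iii), the overhead in Hilbert space is polynomial for every fixed tolerance above $1$.

Two gaps remain.

**Open problem 1.** Can a polynomial-time learner achieve $R^{\rm store}_{3+\xi}(P)+\tilde O(\sqrt{mT/n})$ for all $m$-tuples $P$ of sample points? Theorem 3 has this benchmark but a slower rate. Theorem 4 has nearly this rate but a weaker benchmark.

**Open problem 2.** What is the threshold if distortions must be symmetric? Can $c^2$ be replaced by $c$ in Theorem 5(b)?

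## 5 Instance optimality at tolerance 3

The triangle inequality enters through the following lemma. For a tuple $Z$, let $q(x)$ be the point of $Z$ nearest to $x$.

**Lemma 7.** *Let $a\ge1$ and $c=1+(2+\xi)a$.*

*(i) If $\rho(x,q)\le a\rho(x,s)$, then $\rho(x,s)\le\langle\rho(x,q)\rangle+\rho(q,s)\le c\rho(x,s)$.*

*(ii) The function*

$$\sigma^Z(x,s)=\min\big\{\langle\rho(x,q(x))\rangle+\rho(q(x),s),\ c\rho(x,s)\big\}$$

*is a $c$-distortion. For every tuple $P$ and decoder $g$, on the set $\{x:\rho(x,Z)\le a\rho(x,P)\}$ the label $g(\sigma^Z_P(x))$ depends only on the cell of $Z$ containing $x$.*

*Proof.* The lower bound in (i) is the triangle inequality and needs no hypothesis. This shows that $\sigma^Z$ is a $c$-distortion. For the upper bound,

$$\langle\rho(x,q)\rangle+\rho(q,s)\le(2+\xi)\rho(x,q)+\rho(x,s)\le c\rho(x,s).$$

On the set in (ii), part (i) shows that $\sigma^Z_P(x)$ is the vector $\rho_P(q(x))$ with $\langle\rho(x,q(x))\rangle$ added to every coordinate. For $\xi>0$, the cell determines this vector. For $\xi=0$, it determines the ordering of the coordinates. ∎

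### 5.1 Competing with learners

The following lower bound holds for each individual distribution.

**Proposition 8.** *For all $k>m$,*

$$R^{\rm learn}_{3+\xi}(m)-R^*\ge\Big(1-\frac mk\Big)\big(\mathbb E R(\mathbf X_k)-R^*\big).$$

*Proof.* Put $\phi_y(x)=\max_{y'}\eta_{y'}(x)-\eta_y(x)\ge0$, so that $\operatorname{err}(h)-R^*=\int\phi_{h(x)}(x)\,d\mu(x)$. For $j\in[k]$, define

$$W_j=\sum_r\min_y\int_{V_{j,r}(\mathbf X_k)}\phi_y\,d\mu.$$

Then $\sum_jW_j=R(\mathbf X_k)-R^*$.

Choose an $m$-subset $J\subset[k]$ uniformly and independently of $S_k$. Let $S'$ be the examples indexed by $J$, and let $P$ be their points. Let $Z$ be the remaining points. All are listed in their original order. Then $S'$ is an i.i.d. sample of size $m$, independent of $Z$.

Use the distortion $\sigma^Z$ of Lemma 7 with $a=1$, and let $A$ be any learner, possibly depending on $Z$. For $j\notin J$, the cell $V_{j,r}(\mathbf X_k)$ lies in a single cell of $Z$, and its points satisfy $\rho(x,Z)\le\rho(x,P)$. By Lemma 7, the classifier $x\mapsto A(S',\sigma^Z_P(x))$ is constant on it. The excess error of this classifier is therefore at least $\sum_{j\notin J}W_j$.

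Hence, given $Z$, every learner has expected excess error at least $\mathbb E[\sum_{j\notin J}W_j\mid Z]$ under $\sigma^Z$. Since $J$ is independent of the $W_j$, the mean of this quantity is $(1-m/k)\,\mathbb E\sum_jW_j$. Fix a value of $Z$ at which it is at least its mean. ∎

*Proof of Theorem 2.* Let $k=\lceil(1+1/\varepsilon)m\rceil\le3m/\varepsilon$, so that $(1-m/k)^{-1}\le1+\varepsilon$. Put $\bar\Lambda=\mathbb E\Lambda_{3kT}$. We may assume $\bar\Lambda\le n$, and hence $k\le n$, since otherwise the claim is trivial for $C$ large.

The candidate $h_{[k]}$ makes no more training errors than the classifier attaining $R(\mathbf X_k)$. The latter is independent of the last $n-k$ examples. Thus

$$\mathbb E\,\widehat{\operatorname{err}}(h_{[k]})\le\mathbb ER(\mathbf X_k)+k/n.$$

By Lemma 1 and Jensen's inequality,

$$\mathbb E\operatorname{err}(h_n)\le n^{-2}+\mathbb EQ_n^*\le\mathbb ER(\mathbf X_k)+C\sqrt{\bar\Lambda/n}.$$

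Proposition 8 completes the proof. ∎

### 5.2 Competing with compression schemes

When the competitor chooses its points, they are no longer exchangeable with ours. Step 2 of the algorithm takes the place of exchangeability. It ensures that, on average over the rounds, no sample point captures much weight from the current prototypes.

**Lemma 9.** *Fix $\ell$ in Step 2, and let $N=\lceil\ell\ln n\rceil$. Every set $I$ produced has $|I|\le N$. For every $J\subseteq[n]$ with $|J|\le m$, one of these sets has the following property. Any classifier that is constant on the cells of $X_I$ misclassifies at least $(1-6m/\ell)e_I$ of the examples with $\rho(X_i,X_I)\le\rho(X_i,X_J)$.*

*Proof.* An index drawn with probability proportional to $u$ lies in each $B_i$ with probability at least $1/\ell$. Each greedy step therefore meets at least a $1/\ell$ fraction of the remaining sets. Since $n(1-1/\ell)^N<1$, we get $|I|\le N$.

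For each $i$, the set $\{j:i\in U_I(j)\}$ is an initial segment of $\prec_i$ that misses $I$. It is thus strictly shorter than $B_i$, and its $u$-weight is less than $u([n])/\ell$. It follows that $\sum_ju_jG_I(j)\le u([n])/\ell$. After $N$ rounds,

$$u([n])\le ne^{N/\ell}\le e^{2N/\ell}.$$

Since $1+G\ge2^G$ on $[0,1]$, the average of $G_I(j)$ over the rounds is at most $2/(\ell\ln2)\le3/\ell$ for every $j$. So in some round, the set $U=\bigcup_{j\in J}U_I(j)$ satisfies $w(U)\le6me_I/\ell$.

Consider a cell from that round, with $a$ majority examples and $b$ others. Whichever label the cell receives, its misclassified examples have total weight at least $b$:

- For the majority label, their weight is exactly $b$.
- For another label when $b\le a$, the majority examples alone have weight $b$.
- For another label when $b>a$, all weights are $1$ and there are at least $b$ errors.

All weights are at most $1$. The number of errors outside $U$ is therefore at least $e_I-w(U)$. ∎

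*Proof of Theorem 3.* For tuples $Z$ and $P$, let

$$E(Z,P)=\{(x,y):\rho(x,Z)\le\rho(x,P),\ y\ne f(x)\}.$$

Here $f$ is constant on the cells of $Z$ and minimizes the probability of this set, with ties resolved by a fixed order on $\mathcal Y$. Lemma 7 gives

$$\bar\mu(E(Z,P))\le R^{\rm store}_{3+\xi}(P).\tag{2}$$

Apply Lemma 1 to these sets, reading the two halves of a tuple as $Z$ and $P$. Apply it also to the error sets of ring rules. Both conclusions hold with probability at least $1-2n^{-2}$.

Now fix $P$ and $\varepsilon$, and let $\ell\in[12m/\varepsilon,24m/\varepsilon)$ be a power of $2$. If $\ell>n$, the claim follows from the candidate $h_{[1]}$, which gives $Q_n^*\le Q(1,3T)$. Otherwise take $I$ and $N$ from Lemma 9, with $J$ the index set of $P$.

At least $(1-\varepsilon/2)e_I\ge e_I/(1+\varepsilon)$ examples lie in $E(X_I,P)$. After padding $X_I$ and $P$ by repetitions, this set is determined by $2N$ examples. By (2),

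$$e_I/n\le(1+\varepsilon)\,Q\big(R^{\rm store}_{3+\xi}(P),2N\big).$$

Also $Q_n^*\le Q(e_I/n,3NT)$. Applying (1) twice gives

$$Q_n^*\le(1+\varepsilon)^3R^{\rm store}_{3+\xi}(P)+\frac{CNT\ln n}{\varepsilon n}.$$

Since $N\le Cm\ln n/\varepsilon$, replacing $\varepsilon$ by $\varepsilon/7$ proves the first claim.

For a fixed $P\in\mathcal X^m$, let $J$ index a nearest sample point to each $p\in P$. The triangle inequality gives $\rho(X_i,X_J)\le2\rho(X_i,P)$ for all $i$. Repeat the argument with the condition $\rho(x,Z)\le2\rho(x,P)$ in the definition of $E$, and with $a=2$ in Lemma 7. ∎

**Remark 1.** RingNN is itself tolerant. Suppose it is run on a $c_0$-distortion $\sigma$, which then defines the orders, rings and cells. If $\sigma(x,q)\le\sigma(x,s)$, then

$$\rho(x,s)\le\langle\sigma(x,q)\rangle+\rho(q,s)\le\big(1+(2+\xi)c_0\big)\rho(x,s).$$

With this in place of Lemma 7(i), the same proofs give Theorem 2 and the first part of Theorem 3 at tolerance $1+(2+\xi)c_0$.

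## 6 On the price of smaller tolerances

If $m$ points separate many others, a competitor that knows the distribution can identify each of those and look up its label. An ordinary learner must estimate the labels one by one.

*Proof of Theorem 5(a).* Choose $P$ and $F$ as in the definition of $M_c$, with $|F|\ge\min(n,M_c(m,\mathcal X))$. A point of $P$ separates itself from every other point, so we may enlarge $F$ to contain $P$. Put $M=|F|$.

Let $\mu$ be the equal mixture of the uniform distributions on $F$ and on the distinct points of $P$. Let $\eta_1(x)=1/2\pm\beta$, with independent uniform signs and $\beta=\min(1/4,\sqrt{M/n}/8)$.

The boxes $\{d:\rho_P(x)\le d\le c\rho_P(x)\}$, for $x\in F$, are disjoint. Distorted distances to $P$ thus identify the query, and $R_c^{\rm store}(P)=R^*$. A sample of size $m'$ contains all of $P$ except with probability at most $me^{-m'/(2m)}$. This gives the bound on $R_c^{\rm learn}(m')$.

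For the lower bound we use Assouad's argument. At least $M/2$ points have mass in $[1/(2M),2/M]$. Flipping the sign at one such point changes the law of $S_n$ by Kullback–Leibler divergence at most $n(2/M)\cdot16\beta^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any learner therefore misses the Bayes label at that point with probability at least $1/4$.

Averaged over the signs, the excess error is at least

$$\frac M2\cdot\frac1{2M}\cdot2\beta\cdot\frac14=\frac\beta8.$$

Some choice of signs attains this bound. ∎

*Proof of Proposition 6(i) and (ii).* For (i), following [1], let $\mathcal X$ consist of the positive integers and the finite sets of positive integers. Distinct points of the same kind are at distance $2$. An integer $j$ and a set $B$ are at distance $1$ if $j\in B$, and at distance $3$ otherwise. This is a metric. For $c<3$, the points $1,\dots,m$ separate all subsets of $[m]$.

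For (ii), take $m$ copies of $\{0,1,5,\dots,5^t\}\subset\mathbb R$, with all distances between different copies equal to $5^t$. The $m$ zeros $4$-separate all the points $5^a$ with $0\le a<t$. ∎

**Remark 2.** The threshold is also sharp for ordinal competitors. In the space of (i), use only subsets of size $\lfloor m/2\rfloor$, and give the integers fair coin labels. For $c<3$, a subset is recovered as the $\lfloor m/2\rfloor$ integers that appear nearest to it. The proof of Theorem 5(a) then applies to these $\binom m{\lfloor m/2\rfloor}$ points.

## Appendix A. The compression bound and Bayes-consistency

*Proof of Lemma 1.* Fix an index tuple of length $k$ and condition on its examples. Write $\Lambda=\Lambda_k\ge k$. There are $n'\ge n-k$ other examples, and the number $e'$ of them in $E$ is binomial with parameters $n'$ and $p$.

By the Chernoff and Bernstein inequalities, except with probability $2e^{-\Lambda}$,

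$$n'p-\sqrt{2n'p\Lambda}\le e'\le n'p+\sqrt{2n'p\Lambda}+\Lambda.$$

Solving the left inequality gives $n'p\le e'+\sqrt{2e'\Lambda}+2\Lambda$. Both claims follow, because $np\le n'p+k$ and $e'\le n\hat p\le e'+k$. Finally, $\sum_{k\ge0}2n^ke^{-\Lambda_k}=n^{-2}$. ∎

**Consistency.** Let $\xi=0$. By Theorem 3 and the Borel–Cantelli lemma, $\limsup_n\operatorname{err}(h_n)\le R^{\rm store}_5(P)$ almost surely for each fixed $P$. It remains to show that $\inf_PR_5^{\rm store}(P)=R^*$.

Fix a Bayes classifier $h^*$ and $\varepsilon>0$. By regularity of Borel measures, there are finitely many closed sets $F_y\subseteq\{h^*=y\}$ of total mass at least $1-\varepsilon$. Let $P_N$ contain the first $N$ terms of a dense sequence in each $F_y$, labeled $y$. Decode by the label of the smallest coordinate.

Each $x\in F_y$ is at positive distance from the other sets. So for all large $N$, it receives label $y$ under every $5$-distortion. Hence $\limsup_NR_5^{\rm store}(P_N)\le R^*+\varepsilon$.

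## Appendix B. Proof of Theorem 4

We may assume that $n\ge55$, that $m\le n$, and that both labels $0,1$ occur. Otherwise the candidate $h_{[1]}$ suffices. Put

$$L=\ln n\ge4,\qquad\gamma=L^{-1/2},\qquad\lambda=e^{2/\gamma},\qquad K=24L^3\lambda n^\gamma=24L^3e^{3\sqrt L}.$$

### B.1 A rounding lemma

**Lemma 10.** *Let $t,p_1,\dots,p_n\in[0,1]$ and $z_1,\dots,z_n\ge0$. Suppose that $\sum_jz_j\ge1$ and*

$$t\le p_j+\sum_{l<j}z_l\quad\text{for all }j.\tag{3}$$

*Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, open each item $j$ independently with probability $1-\exp(-Kz_j|p_j-\theta|^{\gamma-1})$. Call the outcome a success if some item is open and the first open item has $p_j>\theta$. The probability of success is at least $t-2/n$.*

*Proof.* We show that failures with $\theta<t$ are paid for by successes with $\theta>t$. Let $\Gamma$ be the probability of the latter event.

For $u\in(0,t]$, let

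$$z_j^u=\min\Big(z_j,\ \big(u-\textstyle\sum_{l<j}z_l\big)_+\Big).$$

These numbers describe the first $u$ units of mass. Split item $j$ into two independently opened parts, of masses $z_j^u$ and $z_j-z_j^u$. Call the first part *early* if its mass is positive. Early parts precede all other parts of positive mass. By (3), each early part has $d_j:=p_j-t+u\in(0,1]$. All sums below are over early parts.

At $\theta=t-u$, any open early part guarantees success. The failure probability there is at most $e^{-W_u}$, where

$$W_u=K\sum_jz_j^ud_j^{\gamma-1}.$$

The success probability is thus at least $t+\Gamma-\int_0^te^{-W_u}du$. Since $\int_{1/n}^1du/u=L$, it suffices to prove

$$Lu\,e^{-W_u}\le\max(1/n,\Gamma)\qquad\text{for }u\in[1/n,t].\tag{4}$$

This is clear if $W_u\ge2L$. Fix $u$ with $W:=W_u<2L$, and define

$$F(h)=K\sum_{d_j>h}z_j^ud_j^{\gamma-1},\qquad B(h)=K\sum_{d_j<h}z_j^u(h-d_j)^{\gamma-1}.$$

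The function $F$ is nonincreasing and at most $W$.

At $\theta=t-u+h$, success occurs if some early part with $p_j>\theta$ opens and none with $p_j<\theta$ does. For $h\notin\{d_j\}$, this has probability at least

$$(1-e^{-F(h)})\,e^{-B(h)}.\tag{5}$$

We first find a range where the first factor is large enough. By (3), the first $u/2$ units of mass have $d_j>u/2$. Therefore

$$\int_0^1F(h)\,dh=K\sum_jz_j^ud_j^\gamma\ge K(u/2)^{1+\gamma}\ge6L^3\lambda u.$$

The interval $[0,u]$ contributes at most $2Lu$, so $\int_u^1F\ge3L^3\lambda u$. As $\int_u^1dh/h\le L$, some $H\in[u,1]$ has $HF(H)\ge3L^2\lambda u$. Using $1-e^{-F}\ge F/(1+F)\ge F/(3L)$, we obtain

$$H(1-e^{-F(H)})\ge L\lambda u.\tag{6}$$

In particular, $H/\lambda>u$ and $F(H)>0$. So the values $h\in[H/\lambda,H]$ correspond to $\theta\in(t,1)$.

For the second factor in (5), the beta integral gives

$$\int_0^\infty B(h)\frac{dh}h=W\int_0^\infty\frac{v^{\gamma-1}}{1+v}\,dv=\frac{\pi W}{\sin\pi\gamma}\le W\ln\lambda,$$

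where we used $\sin\pi\gamma\ge2\gamma$ for $\gamma\le1/2$. Apply Jensen's inequality for the probability measure $dh/(h\ln\lambda)$ on $[H/\lambda,H]$. This yields

$$\int_{H/\lambda}^He^{-B(h)}\,dh\ge\frac H\lambda\,e^{-W}.$$

Together with (5) and (6), we get

$$\Gamma\ge(1-e^{-F(H)})\frac H\lambda e^{-W}\ge Lu\,e^{-W},$$

which proves (4). ∎

### B.2 The candidates of Step 3

For $i,j\in[n]$, let $a(i,j)=(j,\operatorname{ring}(X_i,X_j))$ denote the ring around $X_j$ that contains $X_i$. For each $m\in[n]$, solve the following linear program. Its variables are $p_a\in[0,1]$ for each such ring, $z_j\ge0$ and $t_i\in[0,1]$. Write $p_a^1=p_a$ and $p_a^0=1-p_a$.

$$\text{Maximize }\sum_it_i\quad\text{subject to}\quad\sum_jz_j=m,\qquad t_i\le p^{Y_i}_{a(i,j)}+\sum_{l\prec_ij}z_l\quad(i,j\in[n]).$$

**The optimum is at least $(1-\alpha)n$.** Let $P$ and $g$ be as in the theorem, and let $z_j$ count the occurrences of index $j$ in $P$. Set $p_{(j,r)}=g(r\mathbf 1+\rho_P(X_j))$. Set $t_i=0$ for the indices counted in $\alpha$, and $t_i=1$ for the others.

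Consider a constraint with $t_i=1$. It holds if some point of $P$ precedes $j$ in $\prec_i$. Otherwise $\rho(X_i,X_j)\le\rho(X_i,P)$. By Lemma 7(i), the vector $\langle\rho(X_i,X_j)\rangle\mathbf 1+\rho_P(X_j)$ then lies between $\rho_P(X_i)$ and $(3+\xi)\rho_P(X_i)$, so $g$ maps it to $Y_i$. Hence $p^{Y_i}_{a(i,j)}=1$. For $\xi=0$, this last step uses that $g$ is ordinal.

**Rounding.** Take an optimal solution, and draw $\theta$ uniformly from $[0,1]$. Store each ring $a=(j,r)$ independently with probability $1-\exp(-Kz_j|p_a-\theta|^{\gamma-1})$, and label it $\mathbf 1[p_a>\theta]$.

Since $\int_0^1|p-\theta|^{\gamma-1}d\theta\le2/\gamma$, the expected size is at most $\bar N=2KmT/\gamma$.

Apply Lemma 10 to the rings $a(i,j)$ in the order $\prec_i$. When $Y_i=0$, replace $p_a$ and $\theta$ by $1-p_a$ and $1-\theta$. Example $i$ is classified correctly with probability at least $t_i-2/n$. The expected empirical error is therefore at most

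$$\bar\alpha=1-\frac1n\sum_it_i+\frac2n\le\alpha+\frac2n.$$

By concavity, the expected value of the criterion in Step 4 is at most $\bar Q=Q(\bar\alpha,3\bar N)$, which the algorithm can compute. Repeat the rounding until the criterion is at most $\bar Q+1/n$, and make the result a candidate. By Markov's inequality, the expected number of repetitions is at most $n\bar Q+1$, which is polynomial in $n$.

Thus $Q_n^*\le\bar Q+1/n$, and (1) proves the theorem. ∎

## Appendix C. Upper bounds at smaller tolerances

*Proof of Theorem 5(b).* Use $X_1,\dots,X_k$ as landmarks. Scan $X_{k+1},\dots,X_n$, and keep a point if the landmarks $c$-separate it from every point kept so far. This is the net construction of KSU, applied to vectors of logarithmic distances. The number $N$ of kept points is at most $M_c(k,\mathbf X_n)$.

Assign each $x$ to the first kept point $v(x)$ from which no landmark separates it. Points with no such $v(x)$ form a residual cell, which gets the default label. Label the other cells by majority vote. Let $R_{\mathcal V}$ be the least error of a classifier that is constant on all these cells.

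The optimal cellwise classifier is determined by $k+N$ examples, and the empirical one by $k+2N$. The latter makes at most $k$ more training errors, since landmarks are the only sample points that can lie in the residual cell. Two applications of Lemma 1 give

$$\mathbb E\operatorname{err}\le\mathbb ER_{\mathcal V}+C\sqrt{(k+\mathbb EN)\ln n/n}.\tag{7}$$

The residual cell shrinks during the scan. Each scanned point is therefore kept with probability at least the expected final mass of that cell. So this expected mass is at most $\mathbb EN/(n-k)\le2\mathbb EN/n$.

Let $\tau(x,x')$ be the $\mu$-mass of the points that $c$-separate $x$ and $x'$. For $i>k$, the landmarks are independent of $(X,X_i)$. The probability that $\tau(X,X_i)>\varepsilon/m$ while no landmark separates the pair is at most $e^{-k\varepsilon/m}\le n^{-2}$.

Now draw a fresh sample $S'$ of size $m$, with points $P$. By a union bound, except with probability $\varepsilon+(1+2\mathbb EN)/n$, the point $v(X)$ is defined and no point of $P$ separates it from $X$.

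Given $S_n$, let $\sigma(x,s)$ be the number in $[\rho(x,s),c^2\rho(x,s)]$ closest to $c\rho(v(x),s)$. For $x$ in the residual cell, let $\sigma(x,s)=\rho(x,s)$. Outside the exceptional event, $\sigma_P(X)=c\rho_P(v(X))$. So, given $S'$, any learner agrees outside this event with a classifier that is constant on cells. Averaging over $S_n$ gives

$$R_{c^2}^{\rm learn}(m)\ge\mathbb ER_{\mathcal V}-\varepsilon-(1+2\mathbb EN)/n.$$

Combining this with (7) proves the claim. ∎

*Proof of Proposition 6(iii).* The sample spans a finite-dimensional Euclidean space. We use the theorem of Narayanan and Nelson [19]: for any set $P$ of $m$ points in such a space, there is a map $f$ into $\mathbb R^D$, with $D=O(\xi^{-2}\ln m)$, such that

$$\rho(x,p)\le\|f(x)-f(p)\|\le(1+\xi/4)\rho(x,p)\qquad\text{for all }x\text{ and all }p\in P.$$

Let $F\subseteq\mathbf X_n$ be pairwise $(1+\xi)$-separated by $P\subseteq\mathbf X_n$. It meets at most $mT$ cells $V_{j,r}(P)$, and a cell with $r=0$ has at most one point.

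In a cell with $r>0$, all distances to $P$ are at least $r/2$, and all images under $f$ lie within $2r$ of $f(p_j)$. If two points of the cell have $\|f(x)-f(x')\|\le\xi r/4$, then for every $p\in P$,

$$\rho(x,p)\le(1+\xi/4)\rho(x',p)+\xi r/4\le(1+\xi)\rho(x',p).$$

The same holds with $x$ and $x'$ exchanged, so the two points are not separated. A volume comparison now shows that the cell contains at most $(1+16/\xi)^D$ points of $F$. ∎
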